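\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ci}{\mathcal{X}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\srf}{\mathrm{SRF}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Tail Exponents for Multivariate Vandermonde Matrices with Random Clusters and Min-max Error Bounds on Randomly Perturbed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

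\begin{document}
\maketitle

\begin{abstract}
We consider Vandermonde matrices with frequencies in $\{-N,\dots,N\}^d$, $d\ge2$, whose nodes form clusters of random shape. A cluster consists of $n$ uniform points in a cube of side $h$, conditioned to be $\tau h$-separated, where $n$ and a small $\tau$ are fixed and $\theta=Nh\to0$. The normalized smallest singular value has order $\theta^{n-1}$ for collinear nodes, and order $\theta^m$ for a fixed generic shape, where $m$ is the least integer with $\binom{m+d}{d}\ge n$. We determine how likely the intermediate scales are. In the plane, for every integer $m<s<n$, the smallest singular value is $O(\theta^s)$ with probability
\[
\theta^{\,s(s+1)/2-n+1},
\]
up to logarithmic factors. In dimension $d$ the exponent is $\frac{d-1}{2}(s^2-m^2)+O_d(s)$.

We apply this to super-resolution on a grid with independently perturbed points, with $\srf^\gamma$ well-separated clusters of at most $\ell$ sources around given reference points. With high probability, the min-max error at noise level $\varepsilon$ is $\srf^{s_*}\varepsilon$, where $s_*=\min\{2\ell-1,\sqrt{m^2+2\gamma/(d-1)}\}+O_d(1)$ and $m$ is taken with $n=2\ell$. In the plane we locate $s_*$ within one unit, and in an initial range of $\gamma$ we find its exact limit for most $\ell$.
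\end{abstract}

\section{Introduction}\label{sec:intro}

For a finite set $\ci$ in the torus $\TT^d=(\RR/2\pi\ZZ)^d$ and the frequency grid $\Gg_N=\{-N,\dots,N\}^d$, put
\[
U_N(\ci):=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\Gg_N}^{x\in\ci},
\qquad
\bar\sigma(\ci):=(2N+1)^{-d/2}\,\sigma_{\min}(U_N(\ci)).
\]
This quantity controls the amplification of noise when point sources are recovered from low frequencies \cite{Don92,DN15}. We are interested in clusters of $n$ nodes whose mutual distances are all of order $h$, in the regime $\theta:=Nh\ll1$. The super-resolution factor $\srf$ is then of order $1/\theta$.

On the line, $\bar\sigma\asymp\theta^{n-1}$ for every such cluster \cite{BDGY20,BDGY21,LL21}. For $d\ge2$ the same power is the worst case, but the answer depends on the shape of the cluster \cite{KN20,Li24,FY26}. Building on the flat limit of kernel matrices \cite{BU21}, Diab and Batenkov proved that a \emph{fixed} shape has $\bar\sigma\asymp\theta^{\mu}$, where $\mu$ is the least degree in which polynomials interpolate on it \cite{DB24}. They then showed that well-separated clusters can be analyzed one at a time \cite{DB26}. A generic shape has $\mu=m$, the least integer with $\binom{m+d}{d}\ge n$, which is of order $n^{1/d}$. This led them to expect that randomly positioned sources are much easier to resolve in several dimensions than in one.

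The constants in these results degenerate near special shapes, and a matrix with many clusters is as badly conditioned as its worst cluster. To decide whether the generic exponent describes a large random scene, one therefore needs the probability that $\bar\sigma\lesssim\theta^s$ for $m<s\le n-1$. General anti-concentration and tube estimates \cite{CW01,Dem88}, applied to a Vandermonde minor, give a tail exponent that is linear in $s$. The true exponent is quadratic. For planar clusters of random separated shape, and integers $m<s\le n-1$, we prove
\begin{equation}\label{eq:intro}
\PP\big(\bar\sigma\lesssim\theta^s\big)=\theta^{\binom{s+1}{2}-n+1+o(1)}
\end{equation}
(Theorem~\ref{thm:plane}). In dimension $d$ the exponent is $\frac{d-1}2(s^2-m^2)+O_d(s)$ (Theorem~\ref{thm:all-d}).

Formula \eqref{eq:intro} has a geometric meaning. The obvious way to obtain the scale $\theta^s$ is to put $s+1$ nodes on a curve that is smooth at the Rayleigh scale. This has probability $\theta^{\binom s2}$. The other nodes, although they are in general position, can absorb part of the deviation from the curve. In the plane each of them increases the probability by a factor $\theta^{-1}$. The main work is to prove that no other geometry, at any combination of scales, is more likely.

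Our application concerns the min-max error of super-resolution. For clusters of at most $\ell$ sources on a lattice, this error is of order $\srf^{2\ell-1}\varepsilon$ in every dimension \cite{DB26}; see \cite{BGY21,LZ21} for worst-case results off the grid. The last section of \cite{DB26} asks whether general position brings the exponent close to the value $m$ associated with $2\ell$ nodes. We answer this for a grid whose points are perturbed independently (Theorem~\ref{thm:minmax}). The answer depends on the number $M=\srf^\gamma$ of clusters: the exponent is
\[
\min\Big\{2\ell-1,\ \sqrt{m^2+\tfrac{2\gamma}{d-1}}\Big\}+O_d(1).
\]
It stays within a bounded distance of $m$ while $\gamma=O(m)$. The threshold at which it reaches the worst case $2\ell-1$ is exactly $\gamma=(d-1)(2\ell-1)(\ell-1)$.

We know of no earlier sharp tail estimate for the geometry of a multivariate cluster. The effect of rare \emph{phase} cancellations on the Bayes risk for closely spaced sources is studied in \cite{WLJC26}. The trade-off between a precision exponent and a probability exponent is analogous to that of \cite{ZT03} for Gaussian matrices. Reading volume exponents from arcs is a standard idea in singularity theory \cite{Mus02}, and we implement it with tools from \cite{YC04}. The new ingredient is a length inequality for ideals of weighted points, Lemma~\ref{lem:key}.

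Sections~\ref{sec:pre} and~\ref{sec:main} contain the definitions, the spectral theorems and a plan of their proof. The upper bounds occupy Sections~\ref{sec:moments}--\ref{sec:length}, and the lower bounds Section~\ref{sec:lower}. Section~\ref{sec:full} assembles the proofs, and Section~\ref{sec:minmax} treats super-resolution.

\section{Preliminaries}\label{sec:pre}

Fix $d\ge2$, $n\ge3$ and $\tau>0$. Let $p_j=\binom{j+d}{d}$, and let $m$ be the least integer with $p_m\ge n$.

\begin{definition}[Shapes and clusters]
The space of \emph{shapes} is
\[
\Ss:=\big\{X=(x_1,\dots,x_n)\in([0,1]^d)^n:\ \|x_i-x_j\|_\infty\ge\tau\text{ for }i\ne j\big\}.
\]
The cluster with shape $X$, size $h$ and reference point $r\in\TT^d$ is $r+hX$.
\end{definition}

Such a set is an $(h,\tau,n)$-cluster in the terminology of \cite{DB26}.

\begin{definition}[Admissible law]
A probability law on $\Ss$ is \emph{admissible} if it has a bounded density, and this density is bounded below by a positive constant on a neighborhood in $\RR^{dn}$ of some collinear shape.
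\end{definition}

The uniform law on $\Ss$ is admissible when $\tau<1/(n-1)$. Our upper bounds on probabilities use only the boundedness of the density.

\begin{definition}[Rate function]
For integers $0\le s\le n-1$ put
\[
I(s):=\max\Big\{0,\ \binom{s+1}{2}-n+1\Big\},
\]
and extend $I$ linearly between consecutive integers.
\end{definition}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,n,\tau$ and the law of the shape. They never depend on $N$, on $h$, or on the number of clusters. The constants in $C_d$ and $O_d(\cdot)$ depend on $d$ alone. Throughout, $\theta=Nh$ is sufficiently small and $N\ge C_0$, where $C_0$ is given by Lemma~\ref{lem:moments}. Reference points are called \emph{well separated} if their mutual distances in $\TT^d$ are at least $C_0/N$.

\section{Main results and proof outline}\label{sec:main}

The proof has four steps.
\begin{enumerate}
\item We replace $U_N$ by a matrix of scaled moments, uniformly in the shapes and in the number of clusters. A small singular value then means that some weights on the nodes have nearly vanishing moments.
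\item We bound the volume of the shapes that carry such weights by the inverse of a ratio of two Jacobians. Along an analytic arc, this ratio is given by the length of a module.
\item We bound this length from below by differentiating the polynomials that nearly vanish on the weighted nodes.
\item We construct a set of ill-conditioned shapes of matching volume.
\end{enumerate}

In the first two theorems, $\bar\sigma$ refers to one cluster whose shape has an admissible law, and $K$ is any sufficiently large constant. The implied constants may depend on $K$.

\begin{theorem}[The plane]\label{thm:plane}
Let $d=2$. For every real $s\in[0,n-1]$,
\[
\PP(\bar\sigma\le K\theta^s)\lesssim\theta^{I(s)}\log^n(1/\theta).
\]
Conversely, $\PP(\bar\sigma\le K\theta^s)\gtrsim\theta^{I(s)}$ for every integer $s\in[0,n-1]$. If $n\neq p_{m-1}+1$, this lower bound also holds for all real $s\in[m,m+1]$.
\end{theorem}

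\begin{theorem}[Every dimension]\label{thm:all-d}
Let $d\ge2$ and $Q(s):=\frac{d-1}{2}(s^2-m^2)$. For every integer $s\in[m,n-1]$,
\[
\theta^{Q(s)+C_ds}\lesssim\PP(\bar\sigma\le K\theta^s)\lesssim\theta^{Q(s)-C_ds}.
\]
Moreover, $\PP(\bar\sigma\le K\theta^s)\lesssim\theta^{(d-1)I(s)}\log^n(1/\theta)$ for all real $s\in[0,n-1]$. At $s=n-1$ this last bound is sharp up to the logarithm.
\end{theorem}

Theorem~\ref{thm:plane} determines the exponents of all negative moments of $\bar\sigma$.

\begin{corollary}\label{cor:moments}
Let $d=2$ and $q>0$. Then $\mathbb E\,\bar\sigma^{-q}=\theta^{-\zeta(q)+o(1)}$, where $\zeta(q)$ is the maximum of $qs-I(s)$ over the integers $0\le s\le n-1$. In particular, $\zeta(2)=2m+1$ if $n=p_m$, and $\zeta(2)=2m$ otherwise.
\end{corollary}

Thus the mean-square noise amplification of a random planar cluster has the generic exponent, except for $n=3,6,10,\dots$, where rare shapes cost one more power of $\srf$.

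\begin{theorem}[Many clusters]\label{thm:many}
Fix $\gamma>0$. Let $\ci$ consist of $M=\lceil\theta^{-\gamma}\rceil$ clusters with well-separated reference points and independent shapes drawn from an admissible law. Define $s_*$ by $\bar\sigma(\ci)=\theta^{s_*}$, and put $\gamma_*=\frac12(d-1)(n-1)(n-2)$. The following hold with probability tending to one as $\theta\to0$.
\begin{enumerate}
\item $\big|s_*-\min\{n-1,\sqrt{m^2+2\gamma/(d-1)}\}\big|\le C_d$.
\item If $\gamma>\gamma_*$, then $s_*=n-1+o(1)$. If $\gamma<\gamma_*$, then $s_*\le n-1-c$ for a constant $c>0$.
\item Let $d=2$ and $\gamma<\gamma_*$, and let $s_\gamma$ solve $I(s_\gamma)=\gamma$. Then
\[
\lceil s_\gamma\rceil-1-o(1)\le s_*\le s_\gamma+o(1).
\]
If in addition $n\ne p_{m-1}+1$ and $\gamma\le p_m-n+1$, then
\[
s_*=m+\frac{\gamma}{p_m-n+1}+o(1).
\]
\end{enumerate}
\end{theorem}

\section{Reduction to scaled moments}\label{sec:moments}

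We need a version of the near-orthogonality principle of \cite{BDGY21,DB26} with constants independent of the number of clusters. For a measure $f$ on $\TT^d$ and a measure $\mu$ on $\RR^d$, write $\hat f(\omega)=\int e^{\imath\langle\omega,x\rangle}df$ and
\[
\|\hat f\|_N^2:=\frac1{|\Gg_N|}\sum_{\omega\in\Gg_N}|\hat f(\omega)|^2,
\qquad
|\mu|_n^2:=\sum_{|\alpha|<n}\Big|\int z^\alpha\,d\mu\Big|^2.
\]

\begin{lemma}\label{lem:moments}
There is $C_0=C_0(d,n)$ with the following property. Let $N\ge C_0$, let $r_1,\dots,r_M\in\TT^d$ have mutual distances at least $C_0/N$, and let each $\mu_j$ be a complex measure with at most $n$ atoms, all in $[0,1]^d$. Let $f$ be the sum of the images of $\mu_j$ under $z\mapsto r_j+z/N$. Then
\[
\|\hat f\|_N^2\asymp\sum_j|\mu_j|_n^2,
\]
with constants depending only on $d$ and $n$.
\end{lemma}

\begin{proof}
By Kergin interpolation \cite{Mic80}, a smooth function $\varphi$ agrees at any $n$ points of $[0,1]^d$ with a polynomial of degree less than $n$ whose coefficients are $O(\|\varphi\|_{C^{n-1}([0,1]^d)})$. Hence
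\begin{equation}\label{eq:kergin}
\Big|\int\varphi\,d\mu_j\Big|\lesssim|\mu_j|_n\,\|\varphi\|_{C^{n-1}([0,1]^d)}.
\end{equation}

Fix a nonzero smooth $\chi\ge0$ with compact support. We first note that $\int\chi|\hat\mu_j|^2\asymp|\mu_j|_n^2$. The upper bound is \eqref{eq:kergin}. For the lower bound, \eqref{eq:kergin} shows that the entire functions $\hat\mu$, for such measures with $|\mu|_n=1$, form a normal family. No limit of this family vanishes identically, since the moments are its Taylor coefficients up to fixed factors. Compactness gives the claim.

Let $k(u)=\int\chi(\xi)e^{\imath\langle\xi,u\rangle}d\xi$. Poisson summation gives
\[
N^{-d}\sum_{\omega\in\ZZ^d}\chi(\omega/N)|\hat f(\omega)|^2
=\sum_{j,j'}\sum_{b\in\ZZ^d}\iint k\big(N(r_j-r_{j'}+2\pi b)+z-z'\big)\,d\mu_j(z)\,d\bar\mu_{j'}(z').
\]
The terms with $j=j'$ and $b=0$ are the integrals just estimated. Applying \eqref{eq:kergin} in both variables, every other term is
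\[
O\big(|N(r_j-r_{j'}+2\pi b)|^{-d-1}\,|\mu_j|_n|\mu_{j'}|_n\big).
\]
The points $N(r_j+2\pi b)$ are $C_0$-separated, so these terms sum to $O(C_0^{-d-1})\sum_j|\mu_j|_n^2$. Take $C_0$ large, and use one $\chi$ below and one above the indicator of $[-1,1]^d$.
\end{proof}

Define
\[
\sigma(X,\theta):=\sigma_{\min}\Big(\big[\theta^{|\alpha|}x_i^\alpha\big]_{|\alpha|<n}^{i=1,\dots,n}\Big).
\]
For well-separated clusters with shapes $X_1,\dots,X_M$, the lemma gives
\begin{equation}\label{eq:min}
\bar\sigma(\ci)\asymp\min_j\sigma(X_j,\theta).
\end{equation}
An affine map of $\RR^d$ that is bounded, with bounded inverse, changes $\sigma$ by a bounded factor. Also,
\begin{equation}\label{eq:range}
\theta^{n-1}\lesssim\sigma(X,\theta)\lesssim\theta^m\qquad(X\in\Ss).
\end{equation}
The first inequality holds because $\sigma(\cdot,1)$ is positive on the compact set $\Ss$. The second holds because $p_{m-1}<n$, so some nonzero weight vector has no moments of degree less than $m$.

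\section{From volumes to lengths}\label{sec:volume}

\begin{lemma}\label{lem:volume}
Consider a semialgebraic family of sets $\Sigma\subset[-1,1]^a\times[-1,1]^b$ and of polynomial maps $\Phi(X,u)$, with $|\Phi|\le K$ on $\Sigma$. Suppose that on $\Sigma$
\begin{equation}\label{eq:Gamma}
\Gamma:=\left(\frac{\det(\Id+\Phi_u\Phi_u^T+\Phi_X\Phi_X^T)}{\det(\Id+\Phi_u\Phi_u^T)}\right)^{1/2}\ge\Gamma_0,
\end{equation}
where subscripts denote Jacobian matrices. Then the projection of $\Sigma$ to $\RR^a$ has volume at most $C/\Gamma_0$, with $C$ depending only on the family and on $K$.
\end{lemma}

\begin{proof}
Choose a section $X\mapsto u(X)$ of the projection that is semialgebraic in $X$ and in the parameters of the family. It is $C^1$ off a null set. The images of the maps
\[
X\mapsto\big(X,u(X),\Phi(X,u(X))\big)
\]
form a semialgebraic family of sets of dimension at most $a$ in a fixed ball. By the Cauchy--Crofton formula their $a$-dimensional measures are uniformly bounded \cite[Chapter~5]{YC04}.

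For any vector $v$, minimizing over $v'$ gives
\[
|v'|^2+|\Phi_Xv+\Phi_uv'|^2\ge v^T\Phi_X^T(\Id+\Phi_u\Phi_u^T)^{-1}\Phi_Xv.
\]
Hence the squared Jacobian of the displayed map is at least
\[
\det\big(\Id+\Phi_X^T(\Id+\Phi_u\Phi_u^T)^{-1}\Phi_X\big)=\Gamma^2.
\]
The area formula completes the proof.
\end{proof}

We now describe the algebraic object that computes $\Gamma$. Let $\OO=\RR[[t]]$.

\begin{definition}[Formal relation]\label{def:relation}
Let $\theta,\epsilon\in t\OO$ be nonzero, with $s:=\ord\epsilon/\ord\theta\le n-1$. Put $z=\theta x$, and let $R=\OO[z_1,\dots,z_d]$, regarded as a ring of polynomials in $x$. A \emph{formal relation of order $s$} consists of points $x_1,\dots,x_n\in\OO^d$, distinct at $t=0$, and weights $c\in\OO^n$, nonzero at $t=0$, such that
\begin{equation}\label{eq:relation}
\sum_ic_if(x_i)\in\epsilon\OO\qquad\text{for all }f\in R.
\end{equation}
Let $\partial_k=\theta\,\partial/\partial z_k$ be the derivative in the $k$-th coordinate of $x$, and put
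\[
J:=\{f\in R:\ c_if(x_i)\in\epsilon\OO\text{ for all }i\},
\qquad
J':=\{f\in J:\ \partial_kf\in J\text{ for all }k\}.
\]
The \emph{cost} of the relation is $\Lambda:=\len(J/J')$. Here $\len$ is the real dimension divided by $\ord\theta$, so that $\len(\OO/\theta)=1$.
\end{definition}

\begin{proposition}\label{prop:arc}
Let $[s_1,s_2]\subset(0,n-1]$ have integer endpoints, possibly equal, and let $P$ be an affine function with rational coefficients. Suppose that every formal relation of order $s\in[s_1,s_2]$ has cost at least $P(s)$. Then, for every fixed $K$ and all real $s\in[s_1,s_2]$,
\[
\vol\{X\in\Ss:\ \sigma(X,\theta)\le K\theta^s\}\lesssim\theta^{P(s)}\log^n(1/\theta).
\]
\end{proposition}

\begin{proof}
Treat $\epsilon=\theta^s$ as an independent parameter in $[\theta^{s_2},\theta^{s_1}]$. Then $\theta^{P(s)}$ is a semialgebraic function of $(\theta,\epsilon)$. Put
\[
\Phi=\Big(\epsilon^{-1}\theta^{|\alpha|}\sum_ic_ix_i^\alpha\Big)_{|\alpha|<n}.
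\]
If $\sigma(X,\theta)\le K\epsilon$, there is a real $c$ with $\|c\|_\infty=1$ and $|\Phi|\lesssim1$. Replacing entries smaller than $\epsilon$ in modulus by $\epsilon$ preserves this bound. We may therefore write $c_i=w_iu_i$, where $\frac12\le|u_i|\le1$, each $w_i$ is a power of two in $[\epsilon,1]$, and $\max_i w_i=1$. There are $O(\log^n(1/\theta))$ choices of $w$.

For each $w$ we apply Lemma~\ref{lem:volume} in the variables $(X,u)$. The columns of $\Phi_X$, and up to bounded factors those of $\Phi_u$, are respectively
\begin{equation}\label{eq:columns}
\epsilon^{-1}c_i\big((\partial_kz^\alpha)(x_i)\big)_\alpha
\quad\text{and}\quad
\epsilon^{-1}c_i\big(z^\alpha(x_i)\big)_\alpha.
\end{equation}
For any matrix $W$, the number $\det(\Id+WW^T)$ is the sum of the squares of all its minors, including the empty one. We may thus compute $\Gamma$ from \eqref{eq:columns}, at the price of a bounded factor.

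It remains to bound $\Gamma\theta^{P(s)}$ from below on the bounded semialgebraic set of $(X,c,\theta,\epsilon)$ with $X\in\Ss$, $\frac12\le\|c\|_\infty\le1$ and $|\Phi|\lesssim1$. If its infimum were zero, the curve selection lemma \cite{BCR98} would give an arc, analytic at $t=0$, along which it tends to zero. Since $\Gamma\ge1$, we have $\theta\to0$ on this arc, so the arc is a formal relation. Monomials $z^\alpha$ with $|\alpha|\ge n$ play no role, as they belong to $J'$.

For a matrix $W$ of convergent Laurent series, $\det(\Id+WW^T)^{1/2}\asymp t^{-\lambda}$, where $\lambda$ is the largest pole order of a minor. By the Smith normal form, $\lambda$ is the real dimension of the image under $W^T$ of the vectors with entries in $\OO$, taken modulo vectors with entries in $\OO$. For the numerator and the denominator of \eqref{eq:Gamma}, these images are $R/J'$ and $R/J$. Thus $\Gamma\asymp\theta^{-\Lambda}\gtrsim\theta^{-P(s)}$ along the arc, a contradiction.
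\end{proof}

\section{The cost of a relation}\label{sec:length}

Fix a formal relation of order $s$. After a real linear change of coordinates, the first coordinates of the nodes are distinct at $t=0$.

For $S\subset\{1,\dots,d\}$ let $R_S=\OO[z_k:k\in S]$, $J_S=J\cap R_S$ and $A_S=R_S/J_S$. The $\OO$-module $A_S$ is a finite sum of cyclic modules. Let $D_S(e)$ be the number of summands of length greater than $e$, and put
\[
L_S:=\len A_S=\int_0^\infty D_S(e)\,de,
\qquad
g_S:=\len(A_S/\theta A_S)=\int_0^1D_S(e)\,de.
\]
We abbreviate $[k]=\{1,\dots,k\}$.

\begin{lemma}\label{lem:basic}
We have
\begin{equation}\label{eq:rank}
D_S(e)\le\min\big\{n-1,\ \#\{\alpha\in\ZZ_{\ge0}^S:|\alpha|<s-e\}\big\}
\end{equation}
and
\begin{equation}\label{eq:axis}
A_{[1]}\cong\bigoplus_{0\le j<s}\OO/(\epsilon\theta^{-j}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:relation}, the map $f\mapsto(c_if(x_i))_i$ embeds $A_S$ in the submodule of $(\OO/\epsilon)^n$ with coordinate sum zero. So $A_S$ has at most $n-1$ summands. It is also generated by the monomials $z^\alpha$ with $|\alpha|<s$, and $z^\alpha$ is annihilated by $\epsilon\theta^{-|\alpha|}$. This proves \eqref{eq:rank}.

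For $j<s$, \eqref{eq:relation} gives $\sum_ic_ix_{i,1}^j\in t\OO$. Since $c$ is nonzero at $t=0$, more than $\lceil s\rceil$ of its entries are units. If $f=\sum_{j<s}f_jz_1^j$ lies in $J$, then $f(x_i)\in\epsilon\OO$ at the corresponding nodes. The Vandermonde determinant of $\lceil s\rceil$ of them is a unit, so $f_j\theta^j\in\epsilon\OO$ for every $j$. This proves \eqref{eq:axis}.
\end{proof}

\begin{lemma}[Length inequality]\label{lem:key}
There are numbers $\lambda_2,\dots,\lambda_d\ge0$ with $\Lambda\ge\lambda_2+\dots+\lambda_d$ such that
\[
\lambda_k\ge L_{S\setminus\{k\}}-g_S\qquad\text{whenever }k\in S\subset[k].
\]
\end{lemma}

\begin{proof}
Let $H_k=\{f\in J:\partial_jf\in J\text{ for all }j>k\}$. Then $J=H_d\supset\dots\supset H_1\supset J'$. Put $\lambda_k=\len(H_k/H_{k-1})$, which is the length of the image of $\partial_kH_k$ in $R/J$. Since $J_S\subset H_k$, it suffices to bound the length of the image of $\partial_kJ_S$ in $A_S$.

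Write $S'=S\setminus\{k\}$. For a submodule $H\subset R_S$, let $H^{(b)}\subset R_{S'}$ consist of the coefficients of $z_k^b$ in those elements of $H$ whose degree in $z_k$ is at most $b$. Filtering by this degree gives
\[
\len(R_S/H)=\sum_{b\ge0}\len\big(R_{S'}/H^{(b)}\big).
\]
Take $H=\{f\in J_S:\partial f/\partial z_k\in J_S\}$. Then $H^{(0)}=J_{S'}$. For $b\ge1$ we have $H^{(b)}\subset J_S^{(b-1)}$, because differentiation multiplies the leading coefficient by the unit $b$. Therefore
\[
\len(R_S/H)\ge L_{S'}+L_S.
\]
The image $B\cong J_S/H$ of $J_S$ under $\partial/\partial z_k$ is thus a submodule of $A_S$ of length at least $L_{S'}$.

Multiplication by $\theta$ on $A_S$ has a kernel of length $g_S$. Hence $\len(\theta B)\ge L_{S'}-g_S$, and $\theta B$ is the image of $\partial_kJ_S$.
\end{proof}

\begin{proposition}\label{prop:planar}
Every formal relation of order $s$ has cost $\Lambda\ge(d-1)I(s)$.
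\end{proposition}

\begin{proof}
Write $s=j+\beta$ with $j$ an integer and $0<\beta\le1$. Put $T_j=\binom{j+1}2$. Lemma~\ref{lem:basic} gives
\begin{align*}
L_{[1]}&=(1-\beta)T_j+\beta T_{j+1},\\
g_{\{1,k\}}&\le(1-\beta)\min\{n-1,T_j\}+\beta\min\{n-1,T_{j+1}\}.
\end{align*}
Lemma~\ref{lem:key} with $S=\{1,k\}$ now gives $\lambda_k\ge I(s)$ for each $k$.
\end{proof}

For $d\ge3$ the bound $g_{\{1,k\}}\le n-1$ is wasteful. We improve it by showing that, for a relation of small cost, a large $g_{[2]}$ forces a much larger $g_{[d]}$.

\begin{lemma}\label{lem:growth}
Let $s$, $k\ge2$ and $a\ge1$ be integers. If $g_{[k]}\ge\binom{a+k}{k}$, then
\[
L_{[k]}\ge\binom{a+k}{k+1}+\binom{s+1}2-as.
\]
\end{lemma}

\begin{proof}
Write $A=A_{[k]}$ and $D=D_{[k]}$. For an integer $e\ge0$, the space $\theta^eA/t\theta^eA$ has dimension $D(e)$. It is a cyclic module $\RR[z_1,\dots,z_k]/\mathfrak a_e$.

If $f\in\mathfrak a_{e+1}$, then $\theta^{e+1}(f-tf')\in J$ for some $f'\in R_{[k]}$. The function $z_j/\theta$ takes values in $\OO$ at the nodes, so $\theta^ez_j(f-tf')\in J$. Thus $z_j\mathfrak a_{e+1}\subset\mathfrak a_e$. Fix a monomial order, and let $E_e$ be the set of exponents of the standard monomials of $\mathfrak a_e$. Then $|E_e|=D(e)$, and lowering any positive coordinate of an element of $E_e$ by one gives an element of $E_{e+1}$.

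We use the usual double counting for shadows. Let each $\alpha\in E_e$ send the weight $\alpha_j/(|\alpha|+k-1)$ to the exponent obtained by lowering its $j$-th coordinate. No exponent receives more than one in total, so
\[
|E_{e+1}|\ge\sum_{\alpha\in E_e}\frac{|\alpha|}{|\alpha|+k-1}.
\]
The summand increases with $|\alpha|$, and its sum over $|\alpha|\le b$ is $\binom{b-1+k}{k}$. Hence $D(e)\ge\binom{b+k}k$ implies $D(e+1)\ge\binom{b-1+k}k$.

Since $D(0)\ge g_{[k]}$ and $D$ is nonincreasing,
\[
\int_0^aD\ge\sum_{e=1}^a\binom{a-e+k}{k}=\binom{a+k}{k+1}.
\]
Finally, by \eqref{eq:axis}, $\int_a^\infty D=\len(\theta^aA)\ge\len(\theta^aA_{[1]})\ge\binom{s+1}2-as$.
\end{proof}

\begin{proposition}\label{prop:general}
Every formal relation of integer order $s$ has cost $\Lambda\ge Q(s)-C_ds$.
\end{proposition}

\begin{proof}
All constants in this proof depend only on $d$. Put $T=\binom{s+1}2$. Order the coordinates $2,\dots,d$ so that $g_{[2]}$ is the largest of the numbers $g_{\{1,k\}}$. Since $s\le g_{[2]}\le T$, there is an integer $0\le a<s$ with
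\[
\binom{a+2}2\le g_{[2]}<\binom{a+3}2.
\]
By Lemma~\ref{lem:key},
\begin{equation}\label{eq:each}
\lambda_k\ge T-g_{[2]}\ge\tfrac12(s^2-a^2)-O_d(s)\qquad(2\le k\le d).
\end{equation}
We may assume $\Lambda\le(d-1)T$, as otherwise we are done. It suffices to prove $a^2\le m^2+O_d(s)$, so we may also assume $a^2\ge C_1s$ with $C_1$ large.

The first assumption and \eqref{eq:each} give $\lambda_k\le T+(d-2)g_{[2]}\le T+O_d(as)$. Suppose that $g_{[k]}\ge\binom{a_k+k}k$, where $2\le k<d$ and $1\le a_k\le a$. Lemmas~\ref{lem:key} and~\ref{lem:growth} yield
\[
g_{[k+1]}\ge L_{[k]}-\lambda_{k+1}\ge\binom{(a_k-1)+k+1}{k+1}-C_2as.
\]
Lowering an integer $y\ge a/2$ by one decreases $\binom{y+k+1}{k+1}$ by $\binom{y+k}{k}\ge a^2/8$. Set $b=1+\lceil8C_2s/a\rceil$, and note that $db\le a/2$ if $C_1$ is large. Induction on $k$ then gives
\[
g_{[k]}\ge\binom{a_k+k}{k},\qquad a_k=a-(k-2)b.
\]
Since $g_{[d]}\le n-1<p_m$, we conclude that $a<m+db$. Therefore $a^2-m^2\le2adb=O_d(s)$.
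\end{proof}

\section{Construction of ill-conditioned clusters}\label{sec:lower}

The polynomials of degree at most $r$ that vanish on a given line form a space of dimension $q_r:=p_r-r-1$. Those that vanish on it to second order form a subspace of codimension $(d-1)r$. We will also use $q_r-q_{r-1}\ge(d-1)r$ for $r\ge1$.

\begin{proposition}\label{prop:lower}
Let $s,r,e$ be integers with
\[
0\le r<s\le n-1,\qquad0\le e\le(d-1)r,\qquad q_r-e\le n-s-1,
\]
and let $\beta\in[0,1]$. In any fixed neighborhood of a configuration of $n$ distinct collinear points, the set on which $\sigma(X,\theta)\lesssim\theta^{s-1+\beta}$ has volume
\[
\gtrsim\theta^{\,\beta e+(d-1)\sum_{j=r+1}^{s-1}j}.
\]
\end{proposition}

\begin{proof}
\emph{The base configuration.} Choose affine coordinates $x=(v,y)\in\RR\times\RR^{d-1}$ in which the line is $y=0$. Call $s+1$ of the nodes the \emph{chain}, and $q_r-e$ others \emph{auxiliary}. Any remaining nodes will have weight zero. Let $B$ consist of $r+1$ chain nodes and all the auxiliary nodes, so that $|B|=p_r-e$.

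Generic points impose the largest possible number of independent conditions on any given space of polynomials. We can therefore move the auxiliary nodes slightly so that the space $\mathcal P$ of polynomials of degree at most $r$ vanishing on $B$ has dimension $e$, and every nonzero $P\in\mathcal P$ satisfies
\begin{equation}\label{eq:generic}
\deg P=r,\qquad\nabla_yP(v,0)\not\equiv0.
\end{equation}
Indeed, the two excluded spaces of polynomials vanishing on the line have dimension at most $q_r-e$. We work near this base configuration and keep $\mathcal P$ fixed.

\emph{Coordinates.} Write the chain nodes as $(v_i,\varphi(v_i))$, where $\varphi(v)=\sum_{a=0}^s\varphi_av^a$ takes values in $\RR^{d-1}$. The Jacobian of this change of coordinates is bounded above and below. The shear $y\mapsto y-\varphi_0-\varphi_1v$ changes $\sigma$ by a bounded factor and preserves volume for the other nodes. It is thus enough to estimate the volume in the slice $\varphi_0=\varphi_1=0$. Put $\rho=s-r-1$ and
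\begin{equation}\label{eq:phi}
\varphi_a=\theta^{\min\{a-1,\rho\}}\xi_a\qquad(2\le a\le s),
\end{equation}
with $\xi$ in a small fixed ball. This substitution has Jacobian $\theta^{(d-1)\sum_{j=r+1}^{s-1}j}$.

\emph{The weights.} Let $\mathcal D$ be the divided difference at the $s+1$ points $v_i$, and let $c^0$ be its weights, placed on the chain. Their moments are $\mu_\alpha=\mathcal D[(v,\varphi(v))^\alpha]$. By \eqref{eq:phi}, the coefficient of $v^b$ in $(v,\varphi(v))^\alpha$ is divisible by $\theta^{\min\{b-|\alpha|,\rho\}}$. Since $\mathcal D$ annihilates $v^b$ for $b<s$,
\begin{equation}\label{eq:mu}
\mu_\alpha\text{ is a polynomial in }(v_i,\xi,\theta)\text{ divisible by }\theta^{\min\{s-|\alpha|,\rho\}}\qquad(|\alpha|\le s).
\end{equation}

By the first condition in \eqref{eq:generic}, the span of the vectors $(x^\alpha)_{|\alpha|\le r}$, $x\in B$, has a fixed $e$-dimensional complement supported in degree exactly $r$. Decompose
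\[
\theta^{-\rho}(\mu_\alpha)_{|\alpha|\le r}=\sum_{x\in B}b_x\,(x^\alpha)_{|\alpha|\le r}+F,
\]
with $F$ in this complement. Both $b$ and $F$ are smooth in all variables, including at $\theta=0$.

Set $c=c^0-\theta^\rho b$. Some chain node lies outside $B$, so $\|c\|\gtrsim1$. The moments of $c$ vanish in degrees below $r$ and equal $\theta^\rho F$ in degree $r$. By \eqref{eq:mu} they are $O(\theta^{s-|\alpha|})$ for $r<|\alpha|\le s$, and they are bounded in higher degrees. Consequently
\[
\sigma(X,\theta)\lesssim\theta^{s-1}|F|+\theta^s.
\]

\emph{The volume.} We have $F=0$ when $\xi=0$. We claim that $\partial F/\partial\xi$ is onto at the base configuration, with $\xi=0$ and $\theta=0$. The space $\mathcal P$ is dual to the complement in which $F$ lies. For $P\in\mathcal P$ and $a\ge s-r+1$, the gradient of $\langle P,F\rangle$ in $\xi_a$ is $\mathcal D[v^a\nabla_yP(v,0)]$. If $P\ne0$, then by \eqref{eq:generic} $\nabla_yP(v,0)$ is nonzero, of some degree $j\le r-1$. The choice $a=s-j$ returns its leading coefficient. This proves the claim.

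By the implicit function theorem, the set of $\xi$ with $|F|\le\theta^\beta$ has volume $\gtrsim\theta^{\beta e}$, uniformly for small $\theta$ and for the other variables in a fixed neighborhood. Multiplying by the Jacobian of \eqref{eq:phi} finishes the proof.
\end{proof}

\section{Proofs of the spectral theorems}\label{sec:full}

\begin{proof}[Proof of Theorems~\ref{thm:plane} and~\ref{thm:all-d}]
By \eqref{eq:min} we may replace $\bar\sigma$ by $\sigma(X,\theta)$. The upper bounds follow from Proposition~\ref{prop:arc}, combined with Proposition~\ref{prop:planar} on each interval $[j,j+1]$, $j\ge1$, and with Proposition~\ref{prop:general} at each integer. On $[0,1]$ we have $I=0$ and there is nothing to prove.

The lower bounds for $s\le m$ follow from \eqref{eq:range}. Let $s>m$ be an integer. Then $p_{s-1}\ge n$, that is, $q_{s-1}>n-s-1$.

For $d=2$ we have $q_r=\binom{r+1}2$. Take the least $r$ with $q_r\ge n-s-1$, and put $e=q_r-(n-s-1)\le r$. Proposition~\ref{prop:lower} with $\beta=1$ gives the exponent
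\[
e+q_{s-1}-q_r=\binom s2-(n-s-1)=I(s).
\]
If $n\ne p_{m-1}+1$, then $p_m-n+1\le m$. The choice $(s,r,e)=(m+1,m,p_m-n+1)$ then gives the exponent $\beta(p_m-n+1)=I(m+\beta)$ at the scale $\theta^{m+\beta}$.

For general $d$, take $e=0$, $\beta=1$ and the largest $r$ with $q_r\le n-s-1$. Then $p_{r+1}>n-s>p_{m-1}-s$. Since $p_j-p_{j-1}\ge j$, this implies $m^2-r^2\le O(s)$. The resulting exponent is
\[
\tfrac{d-1}2\big(s(s-1)-r(r+1)\big)\le Q(s)+C_ds.
\]
For $s=n-1$ we have $r=0$, and the exponent equals $(d-1)I(n-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
By \eqref{eq:range}, $\bar\sigma$ ranges over $O(\log(1/\theta))$ dyadic scales. Sum the upper bound of Theorem~\ref{thm:plane} over them. The piecewise linear function $qs-I(s)$ attains its maximum at an integer, where the matching lower bound holds. For $q=2$, the maximum is attained at $m$ or $m+1$, and $I(m+1)=p_m-n+1$.
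\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $\pi(s)=\PP(\sigma(X,\theta)\le K\theta^s)$ for a single shape. If $M\pi(s)\to0$, then \eqref{eq:min} and a union bound give $s_*\le s+o(1)$ with probability tending to one. If $M\pi(s)\to\infty$, independence gives $s_*\ge s-o(1)$.

Put $\bar s=\sqrt{m^2+2\gamma/(d-1)}$. Then $Q(s)-\gamma=\frac{d-1}2(s-\bar s)(s+\bar s)$. This exceeds $C_ds$ in modulus once $|s-\bar s|>2C_d$. Theorem~\ref{thm:all-d} and \eqref{eq:range} therefore give part~1. Part~2 follows from the last two assertions of Theorem~\ref{thm:all-d}, since $I$ is continuous and $\gamma_*=(d-1)I(n-1)$. Part~3 follows from Theorem~\ref{thm:plane}, since for $d=2$ the function $I$ is strictly increasing on $[m,n-1]$.
\end{proof}

\section{Min-max error bounds}\label{sec:minmax}

\subsection{Preliminaries}

We use the on-grid model of \cite{DB26}, with the lattice replaced by a random perturbation of it. Fix integers $\nu\ge\ell\ge2$ and a spacing $\Delta$, and put $\srf=1/(N\Delta)$. In this section $C_0$ is large enough for Lemma~\ref{lem:moments} to apply to measures with $2\ell$ atoms.

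\begin{definition}[Perturbed grid]
Around each of the well-separated reference points $r_1,\dots,r_M$, the available positions are
\[
r_j+\Delta(k+\eta_{j,k}),\qquad k\in\{-\nu,\dots,\nu\}^d,
\]
where the $\eta_{j,k}$ are independent and uniform in $[-\frac14,\frac14]^d$. Let $\mathcal R$ be the class of complex measures on these positions that have at most $\ell$ atoms around each reference point.
\end{definition}

\begin{definition}[Min-max error]
Let $\|f\|_2$ be the Euclidean norm of the amplitudes of $f$. Given the grid, set
\[
\mathcal E(\varepsilon):=\inf_{\psi}\ \sup_{f\in\mathcal R}\ \sup_{\|y-\hat f\|_N\le\varepsilon}\|\psi(y)-f\|_2,
\]
where $\psi$ ranges over all maps from data to $\mathcal R$.
\end{definition}

Only the grid is random, and it is known to the estimator. The support, the amplitudes and the noise are adversarial.

\subsection{Min-max theorem and proof}

\begin{theorem}\label{thm:minmax}
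Fix $\gamma>0$, let $M=\lceil\srf^\gamma\rceil$, and define $s_*$ by $\mathcal E(\varepsilon)=\srf^{s_*}\varepsilon$. As $\srf\to\infty$, all three conclusions of Theorem~\ref{thm:many} hold for $s_*$, with $n=2\ell$. In particular, with probability tending to one,
\[
s_*=\min\Big\{2\ell-1,\sqrt{m^2+\tfrac{2\gamma}{d-1}}\Big\}+O_d(1),
\qquad p_{m-1}<2\ell\le p_m.
\]
\end{theorem}

\begin{proof}
We use the standard reduction to a singular value \cite{DN15}. Let $\sigma_*$ be the minimum of $\|\hat f-\hat g\|_N/\|f-g\|_2$ over distinct $f,g\in\mathcal R$. An estimator consistent with the data has error at most $2\varepsilon/\sigma_*$. Conversely, scale a minimizing pair so that $\|\hat f-\hat g\|_N=2\varepsilon$. On the data $(\hat f+\hat g)/2$, every estimator has error at least $\varepsilon/\sigma_*$ for one of the two signals. Thus $\mathcal E(\varepsilon)\asymp\varepsilon/\sigma_*$.

The differences $f-g$ are exactly the measures with at most $2\ell$ atoms around each reference point. Put $h=(2\nu+1)\Delta$, so that $\theta\asymp1/\srf$. By Lemma~\ref{lem:moments}, $\sigma_*\asymp\min_j\sigma_j$, where $\sigma_j$ is the minimum of $\sigma(X,\theta)$ over the shapes of the $2\ell$-element sets of positions around $r_j$.

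The variables $\sigma_j$ are independent. Each is a minimum over boundedly many shapes, all of which are $1/(4\nu+2)$-separated and have bounded densities. The shape coming from $2\ell$ consecutive indices on a lattice line has an admissible law. Hence $\sigma_j$ satisfies all the tail bounds of Theorems~\ref{thm:plane} and~\ref{thm:all-d}, and the proof of Theorem~\ref{thm:many} applies unchanged.
\end{proof}

For example, take $d=2$ and $\ell=4$. On the unperturbed lattice the exponent is $7$. On the perturbed grid it tends to $3+\gamma/3$ for $0<\gamma\le3$, and it stays below $7$ for all $\gamma<21$.

\subsection{Towards sharp bounds off the grid}

Return to the random clusters of Theorem~\ref{thm:many}, with $n=\ell\ge3$. Let $f$ be a signal on $\ci$ with real amplitudes whose moduli lie in a fixed compact subset of $(0,\infty)$. A \emph{competitor} is a measure supported on the cubes $r_j+[0,h]^d$, with at most $\ell$ atoms in each. For a small constant $\kappa>0$, let $\varepsilon_*(f)$ be the infimum of $\|\hat f-\hat g\|_N$ over competitors $g$ that have no atom within $\kappa h$ of some node of $f$. Up to a factor of two, this is the noise level at which the data cease to locate all the sources.

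\begin{theorem}\label{thm:offgrid}
Let $\kappa$ be sufficiently small, and let $1\le s\le\ell-1$ be an integer with $(d-1)\binom s2<\gamma$. With probability tending to one, for all such $f$,
\[
\theta\,\bar\sigma(\ci)^2\lesssim\varepsilon_*(f)\lesssim\theta^{2s+1}.
\]
Consequently, with $s_0^2=2\gamma/(d-1)$, the exponent $\log\varepsilon_*(f)/\log\theta$ lies, up to $o(1)$, between
\[
\min\{2\ell-1,\ 2s_0-1\}\qquad\text{and}\qquad\min\Big\{2\ell-1,\ 2\sqrt{m^2+s_0^2}+C_d\Big\}.
\]
\end{theorem}

\begin{proof}
The first inequality is a matrix pencil argument. Let $\varepsilon=\|\hat f-\hat g\|_N$ be at most a small multiple of $\theta\bar\sigma^2$. Fix one cube and use the coordinate $z=N(x-r_j)$. There $f=\sum a_i\delta_{z_i}$ and $g=\sum b_k\delta_{z'_k}$, where we pad $g$ with zero weights to $\ell$ atoms. By Lemma~\ref{lem:moments}, their moments of degree less than $2\ell$ differ by $O(\varepsilon)$.

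There are Lagrange polynomials $P_i$ for the $z_i$, of degree less than $\ell$, with coefficients $O(1/\bar\sigma)$. Put $V=[P_i(z_k')]_{k,i}$. Testing with $P_iP_{i'}$ and $\langle u,z\rangle P_iP_{i'}$, for a unit vector $u$, gives
\begin{align*}
V^T\diag(b_k)V&=\diag(a_i)+O(\varepsilon/\bar\sigma^2),\\
V^T\diag(b_k\langle u,z'_k\rangle)V&=\diag(a_i\langle u,z_i\rangle)+O(\varepsilon/\bar\sigma^2).
\end{align*}
Hence $V$ is invertible and
\[
V^{-1}\diag(\langle u,z'_k\rangle)V=\diag(\langle u,z_i\rangle)+O(\varepsilon/\bar\sigma^2).
\]
By Gershgorin's theorem, each $\langle u,z_i\rangle$ is within $O(\varepsilon/\bar\sigma^2)$ of some $\langle u,z_k'\rangle$. Given $i$, choose $u$ with $|\langle u,z_i-z'_k\rangle|\gtrsim|z_i-z'_k|$ for every $k$. It follows that each node of $f$ is within $O(h\varepsilon/(\theta\bar\sigma^2))$ of an atom of $g$.

For the second inequality, use the set constructed in Proposition~\ref{prop:lower} with $r=e=0$. It has probability $\gtrsim\theta^{(d-1)\binom s2}$, so with probability tending to one it contains the shape of some cluster. That cluster has $s+1$ nodes on a curve $(v,\varphi(v))$ for which, by \eqref{eq:phi}, $\theta(v,\varphi(v))$ is a polynomial in $\theta v$ with bounded coefficients.

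The map $(a_i,v_i)\mapsto(\sum_i a_iv_i^j)_{j=0}^{2s+1}$ has a uniformly invertible Jacobian. We can therefore change its last component by a small fixed amount and keep the others fixed. Some $v_i$ then moves by at least a fixed amount, because the first $s+1$ components determine the amplitudes as Lipschitz functions of the $v_i$. Moving the nodes along the curve accordingly produces a competitor whose moments in $z$ differ from those of $f$ by $O(\theta^{2s+1})$. Lemma~\ref{lem:moments} gives the second inequality, and Theorem~\ref{thm:many} gives the final assertion.
\end{proof}

The two bounds on the exponent agree to leading order when $\gamma/m^2$ is large. For smaller $\gamma$ we have not determined the off-grid exponent. Two gaps also remain in the spectral problem. In the plane, the upper bound of Theorem~\ref{thm:plane} is not shown to be sharp at non-integer scales beyond $m+1$. For $d\ge3$, we have not identified the term $O_d(s)$ in Theorem~\ref{thm:all-d}, except at $s=m$ and $s=n-1$. We expect the best choice of $(r,e)$ in Proposition~\ref{prop:lower} to be exact at every integer scale, as it is in the plane.

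\begin{thebibliography}{WLJC26}

\bibitem[BU21]{BU21} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.

\bibitem[BDGY20]{BDGY20} D.~Batenkov, L.~Demanet, G.~Goldman and Y.~Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. \emph{SIAM J. Matrix Anal. Appl.} 41, 2020.

\bibitem[BDGY21]{BDGY21} D.~Batenkov, B.~Diederichs, G.~Goldman and Y.~Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.} 609, 2021.

\bibitem[BGY21]{BGY21} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10, 2021.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8, 2001.

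\bibitem[DN15]{DN15} L.~Demanet and N.~Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385, 2015.

\bibitem[Dem88]{Dem88} J.~W.~Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.} 50, 1988.

\bibitem[DB24]{DB24} N.~Diab and D.~Batenkov. Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600, 2024.

\bibitem[DB26]{DB26} N.~Diab and D.~Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670, 2026.

\bibitem[Don92]{Don92} D.~L.~Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23, 1992.

\bibitem[FY26]{FY26} O.~Friedland and Y.~Yomdin. Geometry-driven conditioning of multivariate Vandermonde matrices in high-degree regimes. arXiv:2601.13915, 2026.

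\bibitem[KN20]{KN20} S.~Kunis and D.~Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.} 604, 2020.

\bibitem[Li24]{Li24} W.~Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. Preprint, 2024.

\bibitem[LL21]{LL21} W.~Li and W.~Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. \emph{Appl. Comput. Harmon. Anal.} 51, 2021.

\bibitem[LZ21]{LZ21} P.~Liu and H.~Zhang. A mathematical theory of computational resolution limit in multi-dimensional spaces. \emph{Inverse Problems} 37, 2021.

\bibitem[Mic80]{Mic80} C.~A.~Micchelli. A constructive approach to Kergin interpolation in $\RR^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10, 1980.

\bibitem[Mus02]{Mus02} M.~Musta\c{t}\u{a}. Singularities of pairs via jet schemes. \emph{J. Amer. Math. Soc.} 15, 2002.

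\bibitem[WLJC26]{WLJC26} C.~Wen, J.~Lu, Q.~Jiang and C.~K.~Chui. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018, 2026.

\bibitem[YC04]{YC04} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\bibitem[ZT03]{ZT03} L.~Zheng and D.~N.~C.~Tse. Diversity and multiplexing: a fundamental tradeoff in multiple-antenna channels. \emph{IEEE Trans. Inform. Theory} 49, 2003.

\end{thebibliography}
\end{document}
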